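# A Short Proof of the Performance Bounds for Learning-Augmented Energy-Aware List Scheduling

Claude

*Autonomous unpublished manuscript*

We revisit the non-preemptive scheduling of precedence-constrained tasks on identical speed-scalable machines, with the goal of minimizing a linear combination of total weighted completion time and energy. For quadratic power, Su, Anand, Yu, Tan, and Wierman bound the approximation ratio of a list scheduling algorithm in terms of the multiplicative error of learned *pseudo-sizes*. Their proof imports its hardest step, the analysis of list scheduling by Munier, Queyranne, and Schulz. We prove the same bound for the same algorithm from first principles. The imported analysis is replaced by an induction of a few lines that compares every task with one fixed machine. We also prove the companion bound for makespan and sharpen both bounds. With quadratic power and exact pseudo-sizes, the ratio for total weighted completion time plus energy is at most 5/2 rather than 4.

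CCS Concepts: • **Theory of computation → Scheduling algorithms**

Additional Key Words and Phrases: Energy-Aware Scheduling, Precedence-Constrained Tasks, List Scheduling, Learning-Augmented Algorithms

## 1 Introduction

This article aims to give a short and complete explanation of why learning-augmented energy-aware list scheduling works. The algorithm, due to Su et al. [9], converts a learned estimate for each task into a speed, solves a linear program (LP), and places the tasks one at a time in order of their LP midpoints. The main theorem of [9] bounds the resulting cost in terms of the error in the estimates.

Most of the difficulty of that theorem lies in one fact: each task completes by four times its LP completion time. Su et al. cite this fact from Munier, Queyranne, and Schulz [7, 8]. It does not follow from Graham's classical chain argument [2], because a scheduler that obeys a list may leave a machine idle while some task is ready. The established proof therefore studies the periods in which all machines are busy and constructs a sequence of tasks that covers the remaining time.

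This leads us to ask: *can the guarantee be proved without examining when the machines are busy?*

**Contributions.** We show that it can. Fix any machine. We prove that each task starts no later than twice its LP midpoint plus the load that earlier tasks in the list have placed on that machine (Lemma 5.1). The proof is an induction along the list with two one-line cases. Choosing the least loaded machine then gives the factor 4.

This yields the main theorem of [9] with the same algorithm and constants (Theorem 4.1). The proof invokes no scheduling result, and it includes the validity of the LP. The new ingredient is Lemma 5.1, and the remaining steps are standard. For completeness we also prove the makespan bound of [9] (Theorem 4.2), for which we use Graham's argument. Finally, a scaling observation sharpens both bounds and extends them to power functions $s^\alpha$ with $\alpha>1$ (Theorem 4.3).

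**Related Literature.** Graham [2] proved that greedy list scheduling is a $(2-1/m)$-approximation for $P|prec|C_{\max}$. For $P|prec|\sum\omega_jC_j$, Hall et al. [3] obtained a 7-approximation from a relaxation of the problem. Ordering by LP midpoints improved the ratio to 4 [7, 8], and Li [6] reached $2+2\ln 2+\epsilon$ with a time-indexed LP. Our proof of LP validity and the two midpoint inequalities (3) and (5) come from this line of work [3, 7, 8]. The separate treatment of energy and performance follows [9].

The simplest earlier analysis of midpoint list scheduling that we know is Li's account of [7], in [6, Section 2.2]. It freezes the schedule when a given task is inserted and labels each instant busy or idle. A structural lemma (Lemma 2.2 there) then links each task with a positive start time to an earlier one. Its proof has three cases and follows a sequence of tasks through a maximal busy interval. A second lemma (Lemma 2.3 there) iterates these links and bounds the idle time they cover. Our induction replaces both lemmas. It needs no classification of time and constructs no sequence of tasks.

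Comparing a task with the least loaded machine is the classical argument for independent tasks. Bounding idle time machine by machine and then averaging appears in the analysis of Earliest Time First scheduling [4, 10], where it is done along a precedence chain in a greedy schedule. Jäger and Warode [5] give simple inductive analyses of different algorithms, for one machine and for preemptive parallel machines. We are not aware of an earlier analysis of midpoint list scheduling by the induction used here.

The balance between performance and energy behind Theorem 4.3 is well known in speed scaling; see [11] and the single-server discussion in [9]. Speeds can also be chosen without predictions by convex programming, as in [1] for makespan under an energy budget. Our results concern the algorithm of [9], and we do not claim the best ratio over all algorithms.

## 2 Model

A set $\mathcal V$ of $n$ tasks is to be run on $m$ identical machines, from time 0 onward. Task $j$ has size $p_j>0$ and weight $\omega_j\ge0$. The precedence constraints form a directed acyclic graph, and $k\prec j$ means that $j$ cannot start until $k$ has completed. Each task runs without interruption on one machine, and each machine runs at most one task at a time. We write $\sigma_j$ and $C_j$ for the start and completion times of task $j$.

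**Speed Scaling.** The scheduler chooses a speed $s_j>0$ for each task. Running at speed $s$ draws power $s^\alpha$, so task $j$ takes time $p_j/s_j$ and consumes energy $p_js_j^{\alpha-1}$. As in [9], we take $\alpha=2$ unless stated otherwise.

**Performance and Energy Metrics.** The cost of a schedule $S$ is
$$f(S)=T(S)+\lambda E(S),$$
where $\lambda>0$ and $E(S)$ is the total energy. The performance measure $T(S)$ is either the total weighted completion time $\sum_j\omega_jC_j$ or the makespan $\max_jC_j$.

Pseudo-sizes are defined relative to an optimal schedule, so we assume that one exists and fix it. Its speeds, completion times, performance, and energy are denoted by $s_j^*$, $C_j^*$, $T^*$, and $E^*$. Thus $OPT=T^*+\lambda E^*$.

## 3 Algorithm Design

We first recall the algorithm of [9]. We then isolate the one property of its placement rule that our proof needs.

### 3.1 Learning-augmented Energy-aware List Scheduling

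The *pseudo-size* of task $j$ is $\beta_j^*=\gamma_j(s_j^*)^2$, where $\gamma_j>0$ is a known constant. In [9], $\gamma_j=\lambda/\omega_j$, but its value plays no role here. The first stage of the algorithm learns an estimate $\beta_j$ of $\beta_j^*$. The second stage sets
$$s_j=\sqrt{\beta_j/\gamma_j},\qquad p'_j=p_j/s_j,$$
and schedules the tasks with running times $p'_j$. For $\mathcal F\subseteq\mathcal V$, we write $p'(\mathcal F)=\sum_{j\in\mathcal F}p'_j$.

**Total Weighted Completion Time.** For this measure (Algorithm 2 of [9]), the second stage computes a vector $C^{LP}$ that minimizes $\sum_j\omega_jx_j$ subject to
$$x_j\ge x_k+p'_j\qquad\forall\,k\prec j,\tag{1}$$
$$\sum_{j\in\mathcal F}p'_j\Big(x_j-\frac{p'_j}{2}\Big)\ge\frac{p'(\mathcal F)^2}{2m}\qquad\forall\,\mathcal F\subseteq\mathcal V.\tag{2}$$
The *midpoint* of task $j$ is $M_j=C_j^{LP}-p'_j/2$, and the tasks are numbered so that $M_1\le\dots\le M_n$. If $k\prec j$, then (1) gives $M_j\ge C_k^{LP}=M_k+p'_k/2$, that is,
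$$2M_k+p'_k\le 2M_j\qquad\forall\,k\prec j.\tag{3}$$
In particular, every task is listed after its predecessors. For $j=1,\dots,n$, the algorithm places task $j$ at the earliest time at which its predecessors are complete and some machine can accommodate it.

**Makespan.** For this measure (Algorithm 1 of [9]), the second stage uses any *greedy* list schedule. This means that no machine is idle while a task whose predecessors are complete is waiting to start.

### 3.2 Key Idea: A Reference Machine

Consider the moment at which the midpoint algorithm places task $j$, and let $i$ be any machine. One option is to append $j$ to machine $i$ as soon as the predecessors of $j$ and the tasks already on $i$ are complete. The algorithm does at least as well, so for every task $j$ and every machine $i$,
$$\sigma_j\le\max\Big(\{0\}\cup\{C_k:\ k<j,\text{ and either }k\prec j\text{ or }k\text{ runs on }i\}\Big).\tag{4}$$
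This holds however ties are broken, and whether or not tasks may be inserted into earlier gaps.

Inequality (4) does not require $j$ to run on machine $i$. We can therefore keep the *same* machine $i$ throughout an induction over all tasks. A wait for a predecessor is paid for by an increase in the midpoint, and a wait for machine $i$ is paid for by an increase in its load.

## 4 Performance Bounds

Throughout, we assume that the estimates satisfy
$$(1-\epsilon_j^-)\,\beta_j^*\le\beta_j\le(1+\epsilon_j^+)\,\beta_j^*\qquad\forall j,$$
where $0\le\epsilon_j^-<1$ and $\epsilon_j^+\ge0$. We write $S$ for a schedule produced by the algorithm of Section 3.1 for the measure in question.

**Total Weighted Completion Time.** The first result is the main theorem of [9].

**Theorem 4.1 (Total Weighted Completion Time).** *If power is quadratic and $T$ is the total weighted completion time, then*
$$f(S)\le\max\left\{\max_j\frac{4}{\sqrt{1-\epsilon_j^-}},\ \max_j\sqrt{1+\epsilon_j^+}\right\}\cdot OPT.$$

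**Makespan.** The second result is its companion, also from [9].

**Theorem 4.2 (Makespan).** *If power is quadratic and $T$ is the makespan, then*
$$f(S)\le\max\left\{\max_j\frac{2-1/m}{\sqrt{1-\epsilon_j^-}},\ \max_j\sqrt{1+\epsilon_j^+}\right\}\cdot OPT.$$

**A Refinement.** The outer maximum in both theorems can be replaced by an average. We state this for any exponent $\alpha>1$, taking $\beta_j^*=\gamma_j(s_j^*)^\alpha$ and $s_j=(\beta_j/\gamma_j)^{1/\alpha}$. Define
$$a=\max_j\,(1-\epsilon_j^-)^{-1/\alpha},\qquad b=\max_j\,(1+\epsilon_j^+)^{1/\alpha}.$$

**Theorem 4.3 (Refined Bound).** *Suppose that power is $s^\alpha$ with $\alpha>1$. Let $\rho=4$ for total weighted completion time and $\rho=2-1/m$ for makespan. Then*
$$f(S)\le\frac{(\alpha-1)\,\rho\,a+b^{\alpha-1}}{\alpha}\cdot OPT.$$

For $\alpha=2$ and exact pseudo-sizes, the two ratios are $5/2$ and $3/2-1/(2m)$.

## 5 Proofs

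The assumption on the estimates gives $s_j^*/a\le s_j\le b\,s_j^*$. We use it only in the form
$$p'_j\le a\,p_j/s_j^*\qquad\text{and}\qquad s_j\le b\,s_j^*.$$

### Proof of Theorem 4.1

There are three steps. We compare the schedule with the LP, compare the LP with the optimal schedule, and then add the energy.

*(i) Bound the schedule by the LP.* Apply (2) to $\mathcal F=\{1,\dots,j\}$. Since the midpoints are sorted, $p'(\mathcal F)^2/(2m)\le\sum_{k\le j}p'_kM_k\le p'(\mathcal F)M_j$. Hence
$$0<\frac1m\sum_{k\le j}p'_k\le 2M_j.\tag{5}$$
Let $L_i(j)$ be the total running time of the tasks $k<j$ that run on machine $i$.

**Lemma 5.1.** *For every machine $i$ and every task $j$, we have $\sigma_j\le 2M_j+L_i(j)$.*

*Proof.* Fix $i$ and use induction on $j$. If $\sigma_j=0$, the claim holds because $M_j>0$. Otherwise, (4) gives a task $k<j$ with $\sigma_j\le C_k$ such that $k\prec j$ or $k$ runs on $i$. By the induction hypothesis,
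$$\sigma_j\le\sigma_k+p'_k\le 2M_k+L_i(k)+p'_k.$$

- If $k\prec j$, then $2M_k+p'_k\le2M_j$ by (3), and $L_i(k)\le L_i(j)$.
- If $k$ runs on $i$, then $L_i(k)+p'_k\le L_i(j)$, and $M_k\le M_j$.

In both cases $\sigma_j\le2M_j+L_i(j)$. □

For each $j$, inequality (5) shows that some machine $i$ has $L_i(j)\le2M_j$. Therefore
$$C_j=\sigma_j+p'_j\le4M_j+p'_j\le4C_j^{LP}.\tag{6}$$

*(ii) Bound the LP by the optimal schedule.* We check that $x_j=aC_j^*$ is feasible for the LP. If $k\prec j$, then $x_j-x_k\ge a\,p_j/s_j^*\ge p'_j$, which is (1).

For (2), let $\mathcal F_i$ be the set of tasks in $\mathcal F$ that the optimal schedule runs on machine $i$. These tasks do not overlap, so each $j\in\mathcal F_i$ satisfies
$$x_j\ \ge\sum_{k\in\mathcal F_i:\ C_k^*\le C_j^*}a\,p_k/s_k^*\ \ge\sum_{k\in\mathcal F_i:\ C_k^*\le C_j^*}p'_k.$$
Subtract $p'_j/2$, multiply by $p'_j$, and sum over $j\in\mathcal F_i$. The right-hand side becomes $p'(\mathcal F_i)^2/2$. Summing over the machines and applying the Cauchy–Schwarz inequality gives
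$$\sum_{j\in\mathcal F}p'_j\Big(x_j-\frac{p'_j}2\Big)\ge\frac12\sum_{i=1}^mp'(\mathcal F_i)^2\ge\frac{p'(\mathcal F)^2}{2m}.$$
So $x$ is feasible, and $\sum_j\omega_jC_j^{LP}\le\sum_j\omega_jx_j=aT^*$.

*(iii) Add the energy.* Steps (i) and (ii) give $T(S)\le4aT^*$. Moreover, $E(S)=\sum_jp_js_j\le bE^*$. Thus
$$f(S)\le4aT^*+b\lambda E^*\le\max\{4a,b\}\cdot OPT.\qquad\square$$

*Remark 1.* We have used the LP exactly as printed in [9], without the constraints $x_j\ge p'_j$. For that LP, the intermediate bound $C_j\le4C_j^{LP}-2p'_j$ quoted in [9, Inequality (8)] can fail: a single task with $p'_1=\omega_1=1$ and $m=3$ has $C_1^{LP}=2/3$ and $C_1=1$. Our proof is valid with or without these constraints, since $aC_j^*\ge p'_j$.

### Proof of Theorem 4.2

We follow Graham [2]. Form a chain $\mathcal J$ by taking a task that finishes last and repeatedly passing to a latest-finishing predecessor, until a task without predecessors is reached.

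At any time before $T(S)$ at which no task of $\mathcal J$ is running, the next task of $\mathcal J$ has all its predecessors complete. Since the schedule is greedy, all $m$ machines are then running tasks outside $\mathcal J$. Hence $m\big(T(S)-p'(\mathcal J)\big)\le p'(\mathcal V)-p'(\mathcal J)$, that is,
$$T(S)\le\frac{p'(\mathcal V)}m+\Big(1-\frac1m\Big)p'(\mathcal J).$$
Within time $T^*$, the optimal schedule runs all tasks on $m$ machines and runs those of $\mathcal J$ one after another. Since $p'_j\le a\,p_j/s_j^*$, both $p'(\mathcal V)/m$ and $p'(\mathcal J)$ are at most $aT^*$. So $T(S)\le(2-1/m)\,aT^*$, and adding $\lambda E(S)\le b\lambda E^*$ completes the proof. □

### Proof of Theorem 4.3

The bounds on $T(S)$ above did not use the power function, so $T(S)\le\rho\,aT^*$ for every $\alpha$. Also, $E(S)=\sum_jp_js_j^{\alpha-1}\le b^{\alpha-1}E^*$.

For $c>0$, multiply all speeds in the optimal schedule by $c$ and divide all times by $c$. The result is a feasible schedule of cost $T^*/c+c^{\alpha-1}\lambda E^*$. This cost is minimized at $c=1$, so its derivative vanishes there, which gives $T^*=(\alpha-1)\lambda E^*$. Consequently,
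$$T^*=\frac{\alpha-1}{\alpha}\,OPT,\qquad\lambda E^*=\frac1\alpha\,OPT.$$
Substituting these into $f(S)\le\rho\,aT^*+b^{\alpha-1}\lambda E^*$ proves the theorem. □

*Remark 2.* Footnote 2 of [9] states the ratio $\max\{\rho a,b\}$ for every exponent $\alpha$, if we read its $1-\epsilon_j^+$ as $1+\epsilon_j^+$. For $1<\alpha\le2$, this follows from Theorem 4.3. For $\alpha>2$ it is false, and the power $b^{\alpha-1}$ is needed. Indeed, a single task with $\beta_1=b^\alpha\beta_1^*$ and $a=1$ has $f(S)\ge\lambda E(S)=b^{\alpha-1}OPT/\alpha$. For large $b$, this exceeds $\max\{\rho,b\}\cdot OPT$.

## 6 Concluding Remarks

We have proved the main guarantee for learning-augmented energy-aware list scheduling without importing an analysis of list scheduling. The central step compares all tasks with a single machine. It uses only that the midpoints are non-negative, are sorted, and grow along precedence constraints as in (3).

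Two questions remain. Is the ratio $5/2$ tight for this algorithm under quadratic power and exact pseudo-sizes? And can a reference machine also simplify the analysis of list scheduling on related machines, where the running time of a task depends on where it is placed?
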